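# A short convergence proof for inertial hybrid and shrinking projection methods with non-square-summable step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuying, Plubtieng and Inchan stated strong convergence theorems for two inertial projection methods for a sum of three monotone operators, with step sizes $r_n\to0$. As printed, these theorems are false. We fix a sign and the initial half-space as their proof intends, keep their upper bound on $r_n$, and replace $r_n\to0$ by $\sum r_n^2=\infty$. Both corrected theorems then have one short proof, which uses a single operator inequality and a single weak cluster point. It does not use maximal monotonicity of the sum. For nonincreasing step sizes, we show that $\sum r_n^2=\infty$ is also necessary for the hybrid method to converge to the nearest solution for all operators, starting points and inertial parameters.

**Keywords:** Hybrid projection method, shrinking projection method, monotone inclusion, vanishing step sizes.

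**AMS Classification:** 47H05, 47J25, 65K15.

## 1 Introduction

Let $H$ be a real Hilbert space. This paper concerns the problem

$$\text{find } u\in H \text{ such that } 0\in(A+B+C)u, \tag{1.1}$$

where $A$ is maximal monotone, $B$ is monotone and $L$-Lipschitz continuous, and $C$ is $c$-cocoercive. The solution set $\Omega$ is assumed to be nonempty. For $C=0$, problem (1.1) can be solved by the splitting method of Tseng [2]. In 2018, Briceño-Arias and Davis [3] treated the general case by iterating the step $w\mapsto z$ given by

$$y=J_r^A(w-rBw-rCw),\qquad z=y-r(By-Bw). \tag{1.2}$$

For suitable step sizes their iterates converge weakly.

Strong convergence can be forced by projecting a fixed vector $x_0$ onto outer approximations of $\Omega$. This hybrid method goes back to Haugazeau [4] and was developed in [5, 6, 7]. Its shrinking form is due to Takahashi, Takeuchi and Kubota [8]. Inertial projection versions of Tseng's method were studied by Tan, Zhou and Qin [9] and by Alves et al. [10], and general frameworks are given in [11, 12].

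Yuying, Plubtieng and Inchan [1] combined (1.2) with inertia and with both projection methods. Their main result [1, Theorem 3.3] and its shrinking companion [1, Theorem 3.4] assert strong convergence to $P_\Omega(x_0)$ whenever

$$0<r_n<\bar r:=\min\Big\{c,\frac1{2L}\Big\} \tag{1.3}$$

and $r_n\to0$. **These statements are false, so we prove corrected ones.** The proof of [1, Lemma 3.2] discards a term containing $(w_n-y_n)/r_n$, although only $w_n-y_n\to0$ is known. Example 5.1 refutes both theorems. We keep (1.3) and replace $r_n\to0$ by

$$\sum_{n=1}^\infty r_n^2=\infty, \tag{1.4}$$

a condition that Brézis and Lions [13] used for the proximal point algorithm. It allows vanishing steps, such as $r_n=\bar r/\sqrt{n+1}$, as well as steps bounded away from zero. For the hybrid method with nonincreasing steps it cannot be weakened (Proposition 5.3).

We also make two conventions that the proof in [1] already relies on. The inertial term is $\alpha_n(x_n-x_{n-1})$, where [1] prints a plus sign, and the first set $Q_1$ is $H$. Both are needed (Remark 5.2).

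The closest argument known to us is that of [10, Section 3.1], for step sizes bounded away from zero. Like [1], it uses maximal monotonicity of the whole operator, which for (1.1) requires a sum theorem. It then shows that every weak cluster point is a solution, and finally passes from weak to strong convergence. Our proof is shorter in two ways.

* The inequality that places $\Omega$ in the cutting half-spaces also identifies the limit. No sum theorem or closedness theorem for the graph is needed.
* One weak cluster point suffices, because the inequality defining $Q_n$ then gives norm convergence of the whole sequence. This is also what allows the steps to vanish.

The other ingredients are known. Lemma 3.2(i) is the estimate of [3, Proposition 2.1], written at an arbitrary point of the graph instead of at a zero. Applying it at the weak limit is a variant of Minty's monotonicity argument [14]. The telescoping estimate and the description of a solution set by half-spaces are standard; see [5, 6].

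## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Every bounded sequence in $H$ has a weakly convergent subsequence, and the norm is weakly lower semicontinuous.

**Lemma 2.1.** [15, Theorem 3.16] *Let $D\subset H$ be nonempty, closed and convex. Every $x\in H$ has a unique nearest point $P_D(x)$ in $D$. A point $p\in D$ equals $P_D(x)$ if and only if $\langle p-u,p-x\rangle\le0$ for all $u\in D$.*

Expanding the square shows that

$$\langle p-u,p-x\rangle\le0\iff\|u-p\|^2\le\|u-x\|^2-\|p-x\|^2. \tag{2.1}$$

**Definition 2.2.** An operator $A:H\to2^H$ is *monotone* if $\langle a-a',x-x'\rangle\ge0$ whenever $a\in Ax$ and $a'\in Ax'$. It is *maximal monotone* if, in addition, it has no proper monotone extension. For $c>0$, a map $C:H\to H$ is *$c$-cocoercive* if

$$\langle Cx-Cx',x-x'\rangle\ge c\|Cx-Cx'\|^2\quad\text{for all }x,x'\in H.$$

By the Cauchy–Schwarz inequality, a $c$-cocoercive map is $1/c$-Lipschitz continuous. If $A$ is maximal monotone and $r>0$, the resolvent $J_r^A=(I+rA)^{-1}$ is single-valued and defined on all of $H$ [14].

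## 3 Hybrid projection method

The assumptions on the operators are those of [1].

* **(A1)** $A:H\to2^H$ is a maximal monotone operator.
* **(A2)** $B:H\to H$ is a monotone map with Lipschitz constant $L>0$.
* **(A3)** $C:H\to H$ is cocoercive with constant $c>0$.
* **(A4)** The set $\Omega=(A+B+C)^{-1}(0)$ is nonempty.

For $w\in H$ and $0<r<\bar r$, define $y$ and $z$ by (1.2), and put

$$\kappa=1-\frac r{2c}-L^2r^2,\qquad \varphi_{w,r}(u)=\|z-u\|^2-\|w-u\|^2+\kappa\|w-y\|^2.$$

Then $\frac14<\kappa<1$. The terms $\|u\|^2$ cancel, so $\varphi_{w,r}$ is a continuous affine function. Hence it is weakly continuous, and

$$K(w,r)=\{u\in H:\varphi_{w,r}(u)\le0\}$$

is closed and convex.

**Algorithm 3.1 (inertial hybrid projection).** Take $x_0,x_1\in H$, parameters $\alpha_n\in[0,1)$, and step sizes satisfying (1.3). Put $Q_1=H$. For $n\ge1$, compute

$$\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\\
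y_n=J^A_{r_n}(w_n-r_nBw_n-r_nCw_n),\\
z_n=y_n-r_n(By_n-Bw_n),\\
C_n=K(w_n,r_n),\\
x_{n+1}=P_{C_n\cap Q_n}(x_0),\\
Q_{n+1}=\{u\in H:\langle x_{n+1}-u,x_{n+1}-x_0\rangle\le0\}.
\end{cases}\tag{3.1}$$

**Lemma 3.2.** *Assume (A1)–(A3). Let $w\in H$ and $0<r<\bar r$, and let $y,z$ be given by (1.2).*

(i) *If $v\in(A+B+C)u$, then $\varphi_{w,r}(u)\le2r\langle v,u-y\rangle$. In particular, $\Omega\subset K(w,r)$.*

(ii) *If $u\in K(w,r)$, then $\|w-y\|\le2\|w-u\|$. In particular, $w\in K(w,r)$ implies $w\in\Omega$.*

**Proof.** (i) By (1.2), $\frac1r(w-z)-Cw\in(A+B)y$. Also $v-Cu\in(A+B)u$. Monotonicity of $A+B$ and cocoercivity of $C$ give

$$\begin{aligned}
\Big\langle\frac{w-z}r-v,\,y-u\Big\rangle&\ge\langle Cw-Cu,y-u\rangle\\
&\ge c\|Cw-Cu\|^2-\|Cw-Cu\|\,\|w-y\|\ \ge\ -\frac1{4c}\|w-y\|^2.
\end{aligned}$$

Since $\|z-y\|\le rL\|w-y\|$, it follows that

$$\begin{aligned}
\|z-u\|^2-\|w-u\|^2&=\|z-y\|^2-\|w-y\|^2-2\langle w-z,y-u\rangle\\
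&\le-\kappa\|w-y\|^2+2r\langle v,u-y\rangle.
\end{aligned}$$

(ii) If $\varphi_{w,r}(u)\le0$, then $\kappa\|w-y\|^2\le\|w-u\|^2$, and $\kappa>\frac14$. For $u=w$ we get $y=w$, that is, $-Bw-Cw\in Aw$. $\square$

The lemma shows that $\Omega=\bigcap_{w\in H}K(w,r)$. Thus $\Omega$ is closed and convex, and $P_\Omega$ is defined under (A4).

**Theorem 3.3.** *Assume (A1)–(A4), (1.3) and $\sum r_n^2=\infty$. Then Algorithm 3.1 is well defined, and $x_n\to P_\Omega(x_0)$.*

**Proof.** If $\Omega\subset Q_n$, then $\Omega\subset C_n\cap Q_n$ by Lemma 3.2(i). So $x_{n+1}$ exists, and $C_n\cap Q_n\subset Q_{n+1}$ by Lemma 2.1. By induction, the algorithm is well defined and $\Omega\cup\{x_{n+1}\}\subset Q_n$ for all $n$. By (2.1),

$$\|u-x_n\|^2\le\|u-x_0\|^2-\|x_n-x_0\|^2\quad\text{for } n\ge2,\ u\in\Omega\cup\{x_{n+1}\}. \tag{3.2}$$

Hence $\{\|x_n-x_0\|\}_{n\ge2}$ is nondecreasing, with a limit $\rho\le\operatorname{dist}(x_0,\Omega)$. Summing (3.2) with $u=x_{n+1}$ gives $\sum\|x_{n+1}-x_n\|^2<\infty$. Since $x_{n+1}\in K(w_n,r_n)$, Lemma 3.2(ii) gives

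$$\|w_n-y_n\|\le2\|w_n-x_{n+1}\|\le2\|x_{n+1}-x_n\|+2\|x_n-x_{n-1}\|.$$

Therefore $\sum\|w_n-y_n\|^2<\infty$ and $x_n-y_n\to0$.

As $\sum r_n^2=\infty$ and $\{x_n\}$ is bounded, there is a subsequence along which $(w_n-y_n)/r_n\to0$ and $x_n\rightharpoonup p$ for some $p\in H$. Along it, $y_n\rightharpoonup p$, and the vectors

$$v_n=\frac{w_n-y_n}{r_n}+(B+C)y_n-(B+C)w_n\in(A+B+C)y_n$$

tend to $0$, because $B+C$ is Lipschitz continuous. Apply Lemma 3.2(i) with $w=p$, $r=r_1$ and $(u,v)=(y_n,v_n)$. The point $y$ of the lemma does not depend on $n$, so along the subsequence

$$\varphi_{p,r_1}(p)=\lim\varphi_{p,r_1}(y_n)\le\lim2r_1\langle v_n,y_n-y\rangle=0.$$

Thus $p\in\Omega$ by Lemma 3.2(ii).

Weak lower semicontinuity gives $\|p-x_0\|\le\rho\le\operatorname{dist}(x_0,\Omega)$, so $p=P_\Omega(x_0)$. Finally, (3.2) with $u=p$ gives, for the whole sequence,

$$\|p-x_n\|^2\le\rho^2-\|x_n-x_0\|^2\to0.\qquad\square$$

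**Remark 3.4.** Condition (1.4) served only to obtain $\liminf\|w_n-y_n\|/r_n=0$. Under (A1)–(A4) and (1.3), the conclusion therefore holds for every run with this property. This includes every run in which the quotient neglected in [1] does tend to zero.

## 4 Shrinking projection method

The same proof covers the second method of [1].

**Algorithm 4.1 (inertial shrinking projection).** Take $x_0,x_1,\alpha_n,r_n$ as in Algorithm 3.1, and put $C_1=H$. For $n\ge1$, compute $w_n,y_n,z_n$ as in (3.1), and set

$$C_{n+1}=C_n\cap K(w_n,r_n),\qquad x_{n+1}=P_{C_{n+1}}(x_0).$$

**Theorem 4.2.** *Assume (A1)–(A4), (1.3) and $\sum r_n^2=\infty$. Then Algorithm 4.1 is well defined, and $x_n\to P_\Omega(x_0)$.*

**Proof.** By induction and Lemma 3.2(i), each $C_n$ is closed and convex and contains $\Omega$. For $n\ge2$ we have $x_n=P_{C_n}(x_0)$ and $x_{n+1}\in C_n$, so Lemma 2.1 and (2.1) give (3.2). Also $x_{n+1}\in K(w_n,r_n)$. From (3.2) onward, the proof of Theorem 3.3 uses no other property of the projections. $\square$

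## 5 Counterexamples

This section justifies the changes to the statements of [1]. It is not used in the proofs above. Throughout, $B=C=0$, so (A2) and (A3) hold for any $L,c>0$. Then $z=y$, and

$$K(w,r)=\{u:\langle w-y,w-u\rangle\ge\theta\|w-y\|^2\},\qquad\theta=\frac{1+\kappa}2\in\Big(\frac58,1\Big). \tag{5.1}$$

We write $\theta_n$ for the value of $\theta$ at $r=r_n$.

**Example 5.1.** Let $\{r_n\}$ be any summable sequence satisfying (1.3), so that $r_n\to0$. Take $H=\mathbb R$, $A=\partial|\cdot|$, $\alpha_n=0$ and $x_0=x_1=1+\sum_{k\ge1}r_k$. Then $\Omega=\{0\}$. By induction, both algorithms give

$$x_n\ge1+\sum_{k\ge n}r_k,\quad y_n=x_n-r_n,\quad K(w_n,r_n)=(-\infty,x_n-\theta_nr_n],\quad x_{n+1}=x_n-\theta_nr_n.$$

Hence $x_n\not\to0$. Since $\alpha_n=0$ and $x_0=x_1$, our two conventions have no effect here. So Theorems 3.3 and 3.4 of [1] fail as printed.

**Remark 5.2.** The two conventions are needed for every choice of step sizes.

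(i) Suppose that $w_n=x_n+\alpha_n(x_n+x_{n-1})$. Take $H=\mathbb R$, $Ax=x-2$, $x_0=x_1=1$ and $\alpha_n=\frac12$. Then $w_n=y_n=2$ and $x_n=1$ for all $n$, while $\Omega=\{2\}$.

(ii) Suppose that $Q_1=\{u:\langle x_1-u,x_1-x_0\rangle\le0\}$ with $x_1\ne x_0$. For $A=0$, the hybrid method gives $x_n=x_1$ for all $n\ge1$, while $P_\Omega(x_0)=x_0$.

Example 5.1 leaves open whether $\sum r_n=\infty$ would suffice. For the hybrid method it does not.

**Proposition 5.3.** *Let $\{r_n\}$ be nonincreasing and satisfy (1.3), with $\sum r_n^2<\infty$. There are operators on $\mathbb R^2$ satisfying (A1)–(A4), points $x_0,x_1$ and parameters $\alpha_n\in[0,1)$ for which Algorithm 3.1 does not converge to $P_\Omega(x_0)$.*

**Proof.** Put $S=(\sum r_n^2)^{1/2}$, and take

$$A=\partial f,\quad f(a,b)=4|a-250S|+|b|,\quad x_0=0,\quad x_1=(240r_1,60r_1).$$

Then $\Omega=\{(250S,0)\}$. Suppose that $w=(a,b)$ satisfies $a\le250S-4r$ and $|b|\ge r$. With $g=(4,-\operatorname{sgn}b)$ we have $-g\in A(w+rg)$. So $J_r^Aw=w+rg$, and (5.1) becomes

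$$K(w,r)=\{u:\langle g,u-w\rangle\ge17\theta r\}. \tag{5.2}$$

With $\alpha_1=0$, this gives $x_2=s(4,-1)$, where $s=(\frac{900}{17}+\theta_1)r_1\in(50r_1,54r_1)$.

Write $x_n=(a_n,b_n)$. We prove the following by induction on $n\ge2$.

* (a) $4|b_n|\le a_n$.
* (b) $17s^2\le\|x_n\|^2\le240^2\sum_{k<n}r_k^2$.
* (c) We can choose $\alpha_n\in[0,1)$ so that $w_n-x_n=(e',e'')$ satisfies $4|e'|\le|e''|\le2r_n$ and $|b_n+e''|\ge r_n$.

For $n=2$ these hold with $\alpha_2=0$. Assume them for some $n\ge2$, and put $\sigma=\operatorname{sgn}(b_n+e'')$ and $g=(4,-\sigma)$. By (a) and (b), $200r_1<4s\le a_n\le240S$. By (c), formula (5.2) applies to $w_n$, and $|\langle g,w_n-x_n\rangle|\le4r_n$. Thus

$$C_n=\{u:\langle g,u-x_n\rangle\ge\tau\}\quad\text{for some }\tau\in(6r_n,21r_n).$$

The vector $d=(\sigma b_n/a_n,-\sigma)$ is orthogonal to $x_n$, and $\|d\|^2\le\frac{17}{16}$. By (c), $\sigma b_n\ge-r_n$, so

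$$\langle g,d\rangle=1+\frac{4\sigma b_n}{a_n}\in[0.98,\,2].$$

Put $t=\tau/\langle g,d\rangle\in(3r_n,22r_n)$. The point $\xi=x_n+td$ lies on the boundary lines of both $C_n$ and $Q_n$. Expanding $g$ in the orthogonal basis $x_n,d$ gives $\xi=\lambda x_n+\mu g$, where

$$0<\mu=\frac{t\|d\|^2}{\langle g,d\rangle}<24r_n,\qquad\lambda=1-\mu\frac{\langle g,x_n\rangle}{\|x_n\|^2}\ge1-\frac\mu s>0.$$

For $u\in C_n\cap Q_n$ we therefore have

$$\langle\xi,u-\xi\rangle=\lambda\langle x_n,u-\xi\rangle+\mu\langle g,u-\xi\rangle\ge0.$$

By Lemma 2.1, $x_{n+1}=\xi$.

Now (a) holds for $n+1$, because the convex cone $\{4|b|\le a\}$ contains $x_n$ and $g$. Statement (b) follows from $\|x_{n+1}\|^2=\|x_n\|^2+t^2\|d\|^2$. For (c), take $\alpha_{n+1}=0$ if $|b_{n+1}|\ge r_{n+1}$. Otherwise take $\alpha_{n+1}=2r_{n+1}/t$, which is less than $\frac23$ because $r_{n+1}\le r_n$. In that case $w_{n+1}-x_{n+1}=2r_{n+1}d$, which satisfies (c). This completes the induction.

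By (b), $\|x_n\|\le240S$ for all $n\ge2$, whereas $\|P_\Omega(x_0)\|=250S$. $\square$

Thus, for nonincreasing steps satisfying (1.3), Algorithm 3.1 converges to $P_\Omega(x_0)$ for all admissible operators, starting points and inertial parameters if and only if (1.4) holds. We do not claim that (1.4) is necessary for other step sequences or for the shrinking method.
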